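# TIGHT COMPLEXITY OF CONSTANT-PARAMETER MUON WITH FIXED-DEPTH NEWTON–SCHULZ UNDER RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Implementations of Muon divide the momentum matrix by its Frobenius norm and apply a fixed Newton–Schulz (NS) polynomial. Under random reshuffling (RR) of $N$ smooth, lower-bounded components, this method was recently shown to reach a small nuclear gradient norm $\epsilon$ in $O(r^2\sqrt N\epsilon^{-3})$ queries, where $r$ is the smaller matrix dimension. We determine how far this bound can be improved with a constant, freely tuned stepsize and momentum. Fix any nonlinear odd polynomial $\psi$ with $\psi(s)/s$ bounded away from zero and positive on $(0,1]$. For $r\ge3$, $N$ above a threshold and small $\epsilon$, the worst-case complexity is $\Theta(r^{3/2}\sqrt N\epsilon^{-3})$, with constants and threshold depending on $\psi$. The lower bound holds for every stepsize and momentum, and matches the upper bound term by term. It rests on the fact that a normalized NS map is never a gradient field. The exact polar factor is a subgradient of a norm, and it admits a smaller exponent of $1/\epsilon$ at fixed $N$ and $r$. In this setting, stopping the orthogonalization at any fixed depth therefore changes the convergence exponent.

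## 1 INTRODUCTION

Muon (Jordan et al., 2024) is usually analyzed with the exact polar factor of its momentum buffer and run with a few NS iterations. Anonymous (2027) analyzed both versions under RR, assuming only that each component is smooth in the operator–nuclear norm pair and bounded below. The leading query budgets are $\sqrt{rN}\epsilon^{-3}$ for the polar factor (their Theorem 1) and $r^2\sqrt N\epsilon^{-3}$ for the quintic of Jordan et al. at any fixed depth (their Proposition 4).

Both proofs balance three terms: the distance to be traveled, the drift of the gradient over the memory of the buffer, and the reshuffling noise left in the buffer. The last two are charged as if every buffer error pointed uphill. This looks pessimistic, because drift errors may telescope and reshuffling noise is nearly symmetric over a pass.

*Can these errors really work against the method throughout a run?*

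For the NS method they can. Two obstacles stand in the way of a proof.

**First obstacle: the known mechanism is too weak.** Existing counterexamples under reshuffling exploit skewed noise in one coordinate, where an NS step is a multiple of a polar step. Such examples cannot give the exponent 3, since exact-polar Muon beats it (Proposition 1). A tight example has to use a property that every NS polynomial has, however accurate, and that the polar factor lacks.

**Second obstacle: the noise must come from fixed, lower-bounded functions.** An oracle lower bound may inject fresh noise of any law. Here the noise is generated by $N$ fixed functions, cancels over each pass, and is tied to the objective gap. It must persist over an arbitrarily long trajectory, although each component has points of arbitrarily small gradient.

**Contributions.** The following hold for a fixed polynomial as above, constant parameters, $r\ge3$ and sufficiently large $N$.

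- **A lower bound for every stepsize and momentum.** Theorem 1 shows that the travel, drift and noise terms are all attained, each with a factor $\sqrt r$.
- **The exact query complexity.** Theorem 2 lowers the rank factor in the known budget from $r^2$ to $r^{3/2}$. For small $\epsilon$, none of the exponents of $r$, $N$ and $\epsilon$ can be lowered further (Corollary 1).
- **A separation from exact orthogonalization.** In the same regime, the NS method needs $\Omega(r)$ times as many queries as exact-polar Muon, and the ratio is unbounded as $\epsilon\to0$.

## 2 RELATED WORK

**Muon under reshuffling.** Anonymous (2027) is the closest work and supplies our problem class. Its rate in $N$ and $\epsilon$ is that of reshuffled SGD (Mishchenko et al., 2020), and it gives no lower bound. Huang et al. (2026) prove an $O(\epsilon^{-3})$ bound for exact-polar Muon under arbitrary permutations. They also give an example on which the method fails when $(N+1)\beta^{(N-1)/4}<1$. That condition excludes the regime $N(1-\beta)\le1$ in which the rates are obtained.

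**Table 1: Leading query budgets under RR**, with unit smoothness constant and initial gap.

| Result | Direction | Queries |
|---|---|---|
| Anonymous (2027), Theorem 1 | Exact polar | $O(r^{1/2}\sqrt N\epsilon^{-3})$ |
| Anonymous (2027), Proposition 4 | Jordan quintic, fixed depth | $O(r^{2}\sqrt N\epsilon^{-3})$ |
| **Corollary 1** ($r\ge3$, large $N$, small $\epsilon$) | Any fixed admissible polynomial $\psi$ | $\Theta_\psi(r^{3/2}\sqrt N\epsilon^{-3})$ |

**Finite NS iterations.** Kim & Oh (2026) recover the exact-polar rate under independent sampling up to a constant, given a uniform condition on the initial NS residual. Peng et al. (2026) analyze finite iterations through alignment and magnitude bounds. Do et al. (2026) prove non-convergence at fixed momentum for skewed independent noise in one dimension. Skewness also drives the examples of Qin et al. (2023) and Huang et al. (2026), and we borrow it for the case of short memory.

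**Lower bounds for a prescribed method.** Drori & Shamir (2020) obtain lower bounds for SGD by prescribing a trajectory and interpolating a function along it, as we do for the drift term. Tao et al. (2026) give tight bounds for exact-polar Muon with an unbiased oracle, and dimension penalties for SGD with momentum. Their Muon instance has rotating gradients that cancel in the buffer. Our drift instance also rotates, but its effect comes from the circulation of the NS map around a loop. That the polar factor is a subgradient of the nuclear norm underlies the analysis of Chen et al. (2025). We know of no earlier matching lower bound for Muon under RR.

## 3 PRELIMINARIES

**Notation.** Matrices lie in $\mathbb R^{m\times p}$, and $r=\min\{m,p\}$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Diagonal matrices are padded with zeros. The letters $c,C$ denote positive constants that depend only on $\psi$ and may change between occurrences.

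### 3.1 Problem setting

The objective is $f=\frac1N\sum_{j=1}^Nf_j$ with $N\ge2$. The spread of the component gradients is
$$\sigma^2(W)=\frac1N\sum_{j=1}^N\|\nabla f_j(W)-\nabla f(W)\|_F^2 .$$
A run of $K$ epochs makes $T=KN$ queries, and its error is
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_* .$$

### 3.2 Muon with a fixed polynomial

**Definition 1.** An odd polynomial $\psi(s)=\sum_k\psi_ks^{2k+1}$ is *admissible* if its degree is at least three and $\psi(s)\ge\kappa s$ on $[0,1]$ for some $\kappa>0$. Its direction map is
$$F(M)=\sum_k\psi_k(XX^\top)^kX,\qquad X=M/\|M\|_F,\qquad F(0)=0 .$$

Any number $q\ge1$ of iterations of the Jordan quintic $3.4445s-4.7750s^3+2.0315s^5$ is admissible, since its quotient by $s$ exceeds $5/8$ everywhere. So is any number of iterations of the classical cubic $(3s-s^3)/2$.

Each epoch visits the components in a fresh uniform order. With $j_t$ the index visited at step $t$, the method starts from $W_0=M_0=0$ and sets
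$$M_t=\beta M_{t-1}+\nabla f_{j_t}(W_{t-1}),\qquad W_t=W_{t-1}-\eta F(M_t). \tag{1}$$
This is the method of Anonymous (2027, Proposition 4), with the cutoff-free normalization discussed there. We write $\delta=1-\beta$ and $\lambda=N\delta$.

## 4 MAIN THEORETICAL RESULTS

An *instance* is a finite sum satisfying the following two assumptions, for given $L,H>0$.

**Assumption 1 (Smoothness).** For all $j,W,W'$, $\ \|\nabla f_j(W)-\nabla f_j(W')\|_*\le L\|W-W'\|_{\rm op}$.

**Assumption 2 (Lower bounds and gap).** Each $f_j$ has a finite lower bound $f_j^*$, and $f(0)-\frac1N\sum_jf_j^*\le H$.

### 4.1 Matching lower and upper bounds

**Theorem 1 (Lower bound).** *For every admissible $\psi$ there are $c>0$ and $N_0$ with the following property. Let $r\ge3$, $N\ge N_0$, $K\ge1$, $\eta>0$ and $\beta\in[0,1)$. There is an instance with $\sigma^2(W)\le LH$ for all $W$ on which, with probability at least $1/2$,*
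$$\min_{0\le t<T}\|\nabla f(W_t)\|_*\ \ge\ c\min\left\{\sqrt{LH},\ \sqrt r\left(\frac H{\eta T}+\frac{L\eta}{\delta}+\min\{\lambda,1\}\sqrt{\frac{LH}N}\right)\right\}. \tag{2}$$

**Theorem 2 (Upper bound).** *Let $\psi$ be admissible, $\eta>0$ and $0<\lambda\le1$. Put $\bar\sigma^2=\max_{0\le k<K}\mathbb E\sigma^2(W_{kN})$. On every instance,*
$$\mathcal G_T\le C\sqrt r\left(\frac H{\eta T}+\frac{L\eta}\delta+\frac{\lambda\bar\sigma}{\sqrt N}\right). \tag{3}$$
*If $\lambda=\min\{1,(N/K)^{1/3}\}$ and $\eta=\sqrt{H\delta/(LT)}$, then*
$$\mathcal G_T\le C\sqrt{rLH}\,\big(K^{-1/2}+N^{-1/6}K^{-1/3}\big). \tag{4}$$

**Discussion of Theorems 1 and 2.** Take $r\ge3$, $N\ge N_0$, $\lambda\le1$ and the instances with $\sigma^2\le LH$. Then (2) and (3) determine the worst-case error of each pair $(\eta,\beta)$ up to constants, whenever the three-term expression is below $\sqrt{LH}$. Bound (4) needs no variance assumption. Because (2) concerns the best iterate, no rule for selecting one of the iterates avoids it.

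### 4.2 Proof sketch of Theorem 1

**Roadmap.** The travel term comes from a long linear slope. The other two terms come from one defect of $F$.

**Step 1, locate the defect.** At a unit diagonal matrix $Y=\mathrm{diag}(y)$, the Jacobian of $F$ on diagonal matrices is $\mathrm{diag}(\psi'(y_i))(I-yy^\top)$. For nonlinear $\psi$ and suitable $y$ it is asymmetric, so $F$ has negative circulation around a small loop. The Jacobian also annihilates $y$, which forces its quadratic form to be negative in some direction $A$.

**Step 2, turn circulation into drift.** We prescribe gradients that carry the buffer around the loop on the time scale $1/\delta$. The circulation returns at least as much objective value as descent removes. Smoothness permits gradients of order $L\eta/\delta$ along this trajectory.

**Step 3, turn the negative direction into ascent.** Let $\chi(w)=\langle A,F(A+wY)\rangle$ be the descent produced by gradient $A$ and noise $wY$. Step 1 gives $\chi(w)+\chi(-w)\le-1/w$ for large $w$. This tail is not integrable, so under sufficiently wide Gaussian noise it outweighs the descent obtained at small $w$.

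**Step 4, realize the noise under RR.** We add sinusoids with four phases to the components. They are bounded, sum to zero, and have constant spread. Pairing opposite phases turns the frozen buffer noise into a sum of independent signs. This sum is too narrow near the ends of an epoch, but those steps are too few to restore descent. A martingale bound then keeps the whole run on the slope.

**Step 5, add the rank.** The map $F$ is Lipschitz near the unit Frobenius sphere, uniformly in the dimension. A small multiple of $r^{-1/2}I$ can therefore be added to the gradient without disturbing Steps 2–4. It raises the nuclear norm by a factor of order $\sqrt r$.

### 4.3 Query budgets with and without exact orthogonalization

Let $T_\psi(\epsilon)$ be the least $T=KN$ for which some pair $(\eta,\beta)$ gives $\mathcal G_T\le\epsilon$ on every instance. The pair may depend on $\psi,m,p,N,L,H$ and $\epsilon$.

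**Corollary 1.** *For admissible $\psi$ there is $c_0>0$ such that, if $r\ge3$, $N\ge N_0$ and $\epsilon\le c_0\sqrt{LH}\min\{1,\sqrt{r/N}\}$, then*
$$T_\psi(\epsilon)=\Theta_\psi\big(r^{3/2}\sqrt N\,(LH)^{3/2}\epsilon^{-3}\big).$$

In this range, the exact-polar budget of Anonymous (2027) is smaller by a factor of order $r$. The next comparison shows that the exponent of $\epsilon$ differs as well.

**Proposition 1 (Steepest-descent directions).** *Let $O(M)$ be the polar factor of $M$, or let it be $M/\|M\|_F$, with $O(0)=0$. Run (1) with any map $F$ that is invariant under positive scaling and satisfies $\|F(M)-O(M)\|_F\le1/(2N)$ for all $M$. If $K\ge N$, $\lambda=(N/K)^{1/4}$ and $\eta=\sqrt{H\delta/(LT)}$, then on every instance $\mathcal G_T\le C_{N,r}\sqrt{LH}K^{-3/8}$.*

Thus Corollary 1 fails for the polar factor and for $\psi(s)=s$. It also fails for $\psi(s)=s+s^3/(2N)$ on $N$ components, so $N_0$ must depend on $\psi$.

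**Replicated lists.** The experiments of Anonymous (2027) include controls that reshuffle $k$ copies of the component list. Theorem 1 and Corollary 1 hold for these with $kN$ in place of $N$ (Appendix E). At small $\epsilon$, replication therefore multiplies the worst-case budget by $\Theta_\psi(\sqrt k)$.

## 5 CONCLUSION

For a fixed admissible polynomial, constant parameters, $r\ge3$, large $N$ and small $\epsilon$, Muon under RR needs $\Theta(r^{3/2}\sqrt N\epsilon^{-3})$ queries. The earlier fixed-depth guarantee can thus be improved by a factor $\sqrt r$, up to constants, and no further. Appendix G lists what the result does not cover.

## REFERENCES

Anonymous. Convergence of Muon under random reshuffling. Under review at ICLR, 2027.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274, 2018.

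L. Chen, J. Li, and Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054, 2025.

T. Do, S. Dereich, and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4), 2010.

K. Huang, S. Pu, and K. H. Johansson. Muon attains $\mathcal O(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

G. Y. Kim and M. Oh. Convergence of Muon with Newton–Schulz. *ICLR*, 2026.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

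L. M. Nguyen, D. T. Phan, and J. Kalagnanam. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260, 2026.

H. Peng, H. Wang, and Y. Yu. Convergence of practical Muon with finite Newton–Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.

Z. Qin, Z. Liu, and P. Xu. Convergence of sign-based random reshuffling algorithms for nonconvex optimization. arXiv:2310.15976, 2023.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

## A NORMALIZATION, BASIC FACTS AND THE TRAVEL TERM

Replace $f_j(W)$ by $f_j(\sqrt{H/L}\,W)/H$ and $\eta$ by $\eta\sqrt{L/H}$. Since $F$ is scale invariant, this rescales the trajectory and divides all gradients by $\sqrt{LH}$. **We take $L=H=1$ in all proofs**, and $r\ge3$ in Appendices B–E. Put $\Lambda=\sum_k(2k+1)|\psi_k|$, so that $\Lambda\ge\kappa$.

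**Lemma 1.** *The map $F$ is odd and invariant under positive scaling. For $M\ne0$ and any $M'$,*
$$\|F(M)\|_F\le\Lambda,\qquad\langle M,F(M)\rangle\ge\kappa\|M\|_F,\qquad\|F(M)-F(M')\|_F\le2\Lambda\frac{\|M-M'\|_F}{\|M\|_F}.$$

*Proof.* Changing one factor at a time shows that $X\mapsto(XX^\top)^kX$ is $(2k+1)$-Lipschitz on the unit Frobenius ball. The normalizations of $M$ and $M'$ differ by at most $2\|M-M'\|_F/\|M\|_F$. This gives the first and third bounds. If $s_i$ are the singular values of $M/\|M\|_F$, then $\langle M,F(M)\rangle=\|M\|_F\sum_is_i\psi(s_i)\ge\kappa\|M\|_F$. □

If $u:\mathbb R\to\mathbb R$ has an $\ell$-Lipschitz derivative, then $W\mapsto u(\langle G,W\rangle)$ satisfies Assumption 1 with constant $\ell\|G\|_*^2$. We use the truncated slope
$$\phi(x)=\begin{cases}x,&x\ge-1/4,\\ (x+3/4)^2-1/2,&-3/4\le x\le-1/4,\\ -1/2,&x\le-3/4,\end{cases}$$
whose derivative is 2-Lipschitz. Define
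$$E=r^{-1/2}\mathrm{diag}(1,\dots,1),\qquad J=r^{-1/2}\mathrm{diag}(0,0,0,1,\dots,1).$$

**Proposition 2 (Travel).** *Some instance with identical components has $\|\nabla f(W_t)\|_*\ge c\min\{1,\sqrt r/(\eta T)\}$ for all $t<T$.*

*Proof.* Take $f_j(W)=\phi(\alpha\langle E,W\rangle)$ with $\alpha=\min\{1/(4\Lambda\eta T),1/(2\sqrt r)\}$. The smoothness constant and the gap are at most $1/2$. Since $\|W_t\|_F\le\Lambda\eta T$, the run stays where $\phi'=1$. There the gradient has nuclear norm $\alpha\sqrt r$. □

## B TWO CONSEQUENCES OF AN ASYMMETRIC JACOBIAN

Let $E_1,E_2,E_3$ be the first three diagonal matrix units, and identify their span $\mathcal V$ with $\mathbb R^3$. For $X\in\mathcal V$ and $\gamma\ge0$,
$$\|X+\gamma J\|_*=\|X\|_*+\gamma\frac{r-3}{\sqrt r}\ge\frac{\sqrt r}2\min\{\|X\|_F,\gamma\}. \tag{5}$$

**Lemma 2.** *There are orthonormal $Y,V\in\mathcal V$ with $Y_{33}\ge1/2$, and numbers $\rho,\gamma_0\in(0,1/4]$, $\Gamma,s_0>0$ and $\tau\in\mathbb R$, all depending only on $\psi$, such that the following hold.*

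*(a) For $0\le\gamma\le\gamma_0$, the loop $P(\theta)=Y+\rho(E_1\cos\theta+E_2\sin\theta)+\gamma J$ satisfies*
$$\langle Y,F(P(\theta))\rangle\ge\frac\kappa2,\qquad\frac1{2\pi}\int_0^{2\pi}\langle P'(\theta),F(P(\theta))\rangle\,d\theta\le-\Gamma .$$

*(b) Let $A=V-\tau Y+\gamma_0J$ and $\chi(w)=\langle A,F(A+wY)\rangle$. Then $\|A+wY\|_F\ge1$ for all $w$, $|\chi|\le C$, and $\chi$ is $C$-Lipschitz. For a standard normal variable $\mathcal N$,*
$$\mathbb E\chi(s\mathcal N)\le-1/s\qquad\text{for all }s\ge s_0 .$$

*Proof.* The polynomial $\psi'$ is not constant, so there are $y_1,y_2\in(0,1/2)$ with $\psi'(y_1)<\psi'(y_2)$. Complete them to a unit vector $y$ with $y_3>0$, and set $Y=\mathrm{diag}(y)$. On $\mathcal V\setminus\{0\}$ the map is $F(x)_i=\psi(x_i/|x|)$. It is smooth, with Jacobian at $y$
$$D=\mathrm{diag}(\psi'(y_i))\,(I-yy^\top).$$

(a) We have $D_{21}-D_{12}=y_1y_2(\psi'(y_1)-\psi'(y_2))<0$. For $\gamma=0$, Green's theorem shows that the circulation is $\pi\rho^2(D_{21}-D_{12}+o(1))$ as $\rho\to0$. Fix $\rho\le\kappa/(8\Lambda)$ for which it is negative. Adding $\gamma J$ leaves $P'$ unchanged and changes $F(P)$ by at most $4\Lambda\gamma$, by Lemma 1. So the circulation stays below a negative constant for small $\gamma_0$, uniformly in $r$. If also $\gamma_0\le\kappa/(8\Lambda)$, then $\langle Y,F(P)\rangle\ge\kappa-2\Lambda(\rho+\gamma)\ge\kappa/2$.

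(b) The vector $v=D^\top y$ is the projection of $(\psi'(y_i)y_i)_i$ onto $y^\perp$. It is nonzero because $\psi'(y_1)\ne\psi'(y_2)$. Let $V=v/|v|$ and $A_0=V-\tau Y$. Since $Dy=0$,
$$\langle A_0,DA_0\rangle=\langle V,DV\rangle-\tau|v| .$$
Choose $\tau$ so that this equals $-2$. For $w>0$, put $\Phi_w(X)=w[F(Y+X/w)-F(Y-X/w)]$. Then $\langle A_0,\Phi_w(A_0)\rangle\to-4$ as $w\to\infty$. Fix $w_0\ge2(\|A_0\|_F+1)$ such that this quantity is at most $-2$ for $w\ge w_0$.

For such $w$, Lemma 1 gives $\|\Phi_w(A_0)\|_F\le8\Lambda\|A_0\|_F$ and $\|\Phi_w(A)-\Phi_w(A_0)\|_F\le8\Lambda\gamma_0$. After decreasing $\gamma_0$, we therefore have $\langle A,\Phi_w(A)\rangle\le-1$. By oddness and scale invariance,
$$\chi(w)+\chi(-w)=\langle A,\Phi_w(A)\rangle/w\le-1/w\qquad(w\ge w_0).$$
Next, $\|A+wY\|_F\ge\langle V,A+wY\rangle=1$, so Lemma 1 bounds $\chi$ and its Lipschitz constant. Finally, for $s\ge w_0$,
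$$\mathbb E\chi(s\mathcal N)=\frac1{s\sqrt{2\pi}}\int_0^\infty\big(\chi(w)+\chi(-w)\big)e^{-w^2/(2s^2)}dw\le\frac{Cw_0-e^{-1/2}\log(s/w_0)}{s\sqrt{2\pi}} .$$
This is at most $-1/s$ once $s$ exceeds a constant $s_0$. □

## C THE DRIFT TERM

We need a smooth interpolant with a controlled infimum. Such results are known (Drori & Shamir, 2020). We include a proof by the convex-envelope formula of Azagra et al. (2018).

**Lemma 3.** *Suppose finitely many triples $(x_t,g_t,v_t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy, for all $s,t$,*
$$|g_t-g_s|\le\tfrac1{32}|x_t-x_s|,\qquad|v_t-v_s-\langle g_s,x_t-x_s\rangle|\le\tfrac1{32}|x_t-x_s|^2 .$$
*Then some $u$ with $\frac14$-Lipschitz gradient has $u(x_t)=v_t$, $\nabla u(x_t)=g_t$ and $\inf u\ge\min_t(v_t-2|g_t|^2)$.*

*Proof.* Let $q_t^\pm(x)=v_t+\langle g_t,x-x_t\rangle\pm\frac18|x-x_t|^2$. With $a=|x-x_t|$ and $b=|x-x_s|$, the hypotheses give
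$$q_t^+(x)-q_s^-(x)\ge\tfrac18(a^2+b^2)-\tfrac1{32}\big((a+b)^2+(a+b)a\big)\ge0 .$$
Let $h=\min_tq_t^++\frac18|\cdot|^2$ and $u=h^{**}-\frac18|\cdot|^2$, where $*$ denotes convex conjugation. The function $h^*$ is a maximum of quadratics with Hessian $2I$, so it is 2-strongly convex. Hence $h^{**}$ is convex with $\frac12$-Lipschitz gradient, and $u$ has $\frac14$-Lipschitz gradient.

Each $q_s^-+\frac18|\cdot|^2$ is an affine minorant of $h$. Thus $q_s^-\le u\le q_s^+$, which fixes the value and gradient at $x_s$. The lower bound holds because $\min_t(v_t-2|g_t|^2)+\frac18|\cdot|^2$ is a convex minorant of $h$. □

**Proposition 3 (Drift).** *Some instance with identical components has $\|\nabla f(W_t)\|_*\ge c\min\{1,\sqrt r\,\eta/\delta\}$ for all $t<T$.*

*Proof.* Let $\nu=\max\{\delta,\min\{1,\eta\}\}$. Set $(\gamma,R)=(\gamma_0,\sqrt r)$ if $\nu=\delta$, and $(\gamma,R)=(0,1)$ otherwise. Let
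$$\alpha=c_1\min\{\eta/\nu,1/R\},$$
where $c_1$ is chosen last and the constants $C$ below do not depend on it. If $\nu>\delta$, then $\eta\ge\nu$ and $\alpha R=c_1$. In both cases it therefore suffices to obtain gradients of nuclear norm at least $c\alpha R$. Let $P$ be the loop of Lemma 2(a), and put $\omega=\max\{1,8\Lambda/\Gamma\}$ and $\theta_0=\min\{1/2,\Gamma/\Lambda\}$.

**1. Prescribe the gradients.** Suppose first that $\omega\nu\le\theta_0$. Then $\nu\le1/2$, so $\beta\ge1/2$ and $\eta\le\nu$. Define
$$P_t=P(\omega\nu t),\qquad b_t=1-(1-\nu)^t,\qquad M_t=(\alpha/\nu)b_tP_t .$$
Then $M_0=0$, and the gradients $G_t=M_t-\beta M_{t-1}$ that produce these buffers are
$$G_t=\alpha\Big[a_tP_t+\beta b_{t-1}\frac{P_t-P_{t-1}}\nu\Big],\qquad a_t=1-(1-\delta/\nu)b_{t-1}\in[1-b_{t-1},1].$$
Either $a_t\equiv1$ or $\gamma=0$, so $G_t=X_t+\alpha\gamma J$ with $X_t\in\mathcal V$. We claim
$$c\alpha\le\|X_t\|_F\le C\alpha,\qquad\|X_{t+1}-X_t\|_F\le C\alpha\nu. \tag{6}$$
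The upper bounds hold because $a_t,b_t$ have increments at most $\nu$, while $P_t$ has first and second differences at most $\omega\nu$ and $(\omega\nu)^2$. For the lower bound, the third diagonal entry gives $\|X_t\|_F\ge\alpha a_t/2$. Since $\|P_t-P_{t-1}\|_F\ge\rho\nu/2$, we also have $\|X_t\|_F\ge\alpha(\rho b_{t-1}/4-2a_t)$. These two bounds and $a_t+b_{t-1}\ge1$ prove (6).

If instead $\omega\nu>\theta_0$, take $P_t=P(0)$ and $G_t=\alpha P(0)$ for all $t$. Then (6) is immediate.

In both cases the buffer at step $t\ge1$ is a positive multiple of $P_t$, so the iterates are $W_t=-\eta\sum_{n=1}^tF(P_n)$. By (5) and (6), $\|G_t\|_*\ge c\alpha R$.

**2. Prescribe function values.** If $\omega\nu>\theta_0$, set $v_t=0$. Otherwise set
$$v_t=-\eta\sum_{n=1}^t\langle G_n,F(P_n)\rangle .$$
We show that $v_t\ge-Cc_1$ in the latter case. By Lemma 1, $\langle P_n-P_{n-1},F(P_n)\rangle$ differs from the integral of $\langle P',F(P)\rangle$ over the corresponding arc by at most $4\Lambda\rho^2(\omega\nu)^2\le\Gamma\omega\nu/2$. By Lemma 2(a) and periodicity, the sum of any $l$ consecutive such inner products is at most $C-\Gamma\omega\nu l/2$. Put
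$$d_n=2\Lambda+\frac\beta\nu\langle P_n-P_{n-1},F(P_n)\rangle .$$
Since $\beta\Gamma\omega/2\ge2\Lambda$, every sum of consecutive $d_n$ is at most $C/\nu$. Also $\langle G_n,F(P_n)\rangle/\alpha\le2\Lambda(1-b_{n-1})+b_{n-1}d_n$. Summation by parts gives
$$\frac1\alpha\sum_{n=1}^t\langle G_n,F(P_n)\rangle\le\frac{2\Lambda}\nu+\sum_{s=1}^{t-1}(b_s-b_{s-1})\sum_{n=s+1}^td_n\le\frac C\nu .$$
Hence $v_t\ge-C\alpha\eta/\nu\ge-Cc_1$.

**3. Interpolate.** Let $\Pi W=(W_{11},W_{22},W_{33},\langle J,W\rangle/\sqrt r)$. Then $|\Pi W|\le2\|W\|_{\rm op}$, and the adjoint satisfies $\|\Pi^*g\|_*\le2|g|$. For $0\le t<T$, set $x_t=\Pi W_t$ and $g_t=(X_{t+1},\alpha\gamma\sqrt r)$. Then $\Pi^*g_t=G_{t+1}$ and $|g_t|\le Cc_1$. Lemma 2(a) and (6) give
$$|x_t-x_s|\ge|\langle Y,W_t-W_s\rangle|\ge\tfrac12\kappa\eta|t-s|,\qquad|g_t-g_s|\le C\alpha\nu|t-s| .$$
Moreover,
$$|v_t-v_s-\langle g_s,x_t-x_s\rangle|\le C\alpha\nu\eta|t-s|^2 .$$
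When $\omega\nu\le\theta_0$, this follows by summing $\eta|\langle G_n-G_{s+1},F(P_n)\rangle|$ over the $|t-s|$ intervening steps. Otherwise the left side is at most $C\alpha\eta|t-s|$, and $\nu\ge\theta_0/\omega$.

Since $\alpha\nu\le c_1\eta$, Lemma 3 applies for small $c_1$ and gives $u$ with $u(0)=0$ and $\inf u\ge-1$. Then $f_j=u\circ\Pi$ satisfies both assumptions, and $\nabla f(W_t)=G_{t+1}$. By induction, (1) follows the prescribed trajectory. □

## D THE NOISE TERM

Let $\mu=\min\{N,1/\delta\}$, so that $\min\{\lambda,1\}=\delta\mu$. We use $A,Y,\chi$ and $s_0$ from Lemma 2(b).

### D.1 Frozen reshuffling noise gives ascent

We use the mean central limit theorem (Goldstein, 2010). It states that if $\xi_i$ are independent and centered, with total variance $\Sigma>0$, then every 1-Lipschitz $u$ satisfies
$$\Big|\mathbb Eu\Big(\sum_i\xi_i\Big)-\mathbb Eu(\sqrt\Sigma\,\mathcal N)\Big|\le\frac1\Sigma\sum_i\mathbb E|\xi_i|^3. \tag{7}$$

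**Lemma 4.** *There are $Q\ge1$ and $\mu_0\ge8$, depending only on $\psi$, such that the following holds when $\mu\ge\mu_0$. Let $h_1,\dots,h_N$ consist of $n\ge N/8$ quadruples $(\cos\vartheta,-\cos\vartheta,\sin\vartheta,-\sin\vartheta)$ and zeros. Under RR, let*
$$\widehat Z_t=\frac Q{\sqrt\mu}\sum_{s=1}^t\beta^{t-s}h_{j_s}.$$
*Then $\mathbb E\widehat Z_t^2\le Q^2$, and the average of $\mathbb E\chi(\widehat Z_t)$ over any epoch is at most $-1/(2Q)$.*

*Proof.* The constants $C$ in this proof do not depend on $Q$ or $\mu_0$.

**1. Reduce to independent signs.** Split each quadruple into two pairs of opposite values. Condition on the unordered positions of every pair in every epoch. The orders within the pairs remain independent and uniform.

Fix $t$ and put $w_s=\beta^{t-s}\mathbf 1\{s\le t\}$. A pair with values $\pm h$ at times $s,s'$ contributes $\pm Q\mu^{-1/2}h(w_s-w_{s'})$ to $\widehat Z_t$. Let $\Sigma_t$ be the conditional variance of $\widehat Z_t$.

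The sum of $(w_s-w_{s'})^2$ over all pairs and epochs is at most $\sum_sw_s^2\le1/\delta$. It is also at most $N$. Indeed, each epoch has at most $N/2$ pairs, the oscillation of $w$ on the current epoch is at most one, and its oscillations on earlier epochs sum to at most one. Hence $\Sigma_t\le Q^2$, which proves the first claim.

Each contribution has size at most $Q/\sqrt\mu$. By (7) and Lemma 2(b),
$$\mathbb E\chi(\widehat Z_t)\le-\frac1Q+C\,\mathbb P(\Sigma_t<s_0^2)+\frac{CQ}{\sqrt\mu}. \tag{8}$$

**2. The variance is rarely small.** Put $\theta=256s_0^2/Q^2$, with $Q$ large enough that $\theta\le1/2$. Let $t$ be position $i$ of its epoch, where $\theta N\le i\le(1-\theta)N$.

The latest $a=\min\{i,\lceil\mu/2\rceil\}$ positions have weight at least $1-\delta\mu/2\ge1/2$. The $b=N-i$ future positions have weight zero. From each quadruple select a pair with $h^2\ge1/2$. Let $X$ count the selected pairs that have one member in each of these two sets of positions. Then $\Sigma_t\ge Q^2X/(8\mu)$. Since $a\ge i\mu/(2N)$ and $i(N-i)\ge\theta N^2/2$,
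$$\mathbb EX=\frac{2nab}{N(N-1)}\ge\frac{\theta\mu}{16}.$$
Two given pairs are both counted with probability
$$\frac{4a(a-1)b(b-1)}{N(N-1)(N-2)(N-3)}\le\Big(1+\frac8N\Big)\Big(\frac{2ab}{N(N-1)}\Big)^2,$$
where we used $N\ge8$. As $\mathbb EX\le N/4$, it follows that $\mathrm{Var}\,X\le3\,\mathbb EX$. Chebyshev's inequality gives
$$\mathbb P(\Sigma_t<s_0^2)\le\mathbb P(X<\theta\mu/32)\le192/(\theta\mu).$$

**3. Average over the epoch.** The excluded positions form a fraction at most $2\theta+1/\mu$. By (8), the epoch average is at most
$$-\frac1Q+C\theta+C\Big(\frac1{\theta\mu}+\frac Q{\sqrt\mu}\Big).$$
Since $\theta$ is of order $Q^{-2}$, we can fix $Q$ with $C\theta\le1/(4Q)$. We then fix $\mu_0$ so that the last term is at most $1/(4Q)$. □

### D.2 The moving trajectory

**Proposition 4 (Noise).** *There are $c_2\in(0,1]$ and $N_0$, depending only on $\psi$, with the following property. Let $N\ge N_0$,*
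$$\alpha=c_2\min\{\delta\mu/\sqrt N,\ 1/\sqrt r\},\qquad\eta\le\alpha\delta .$$
*Then on some instance with $\sigma^2\le1$, with probability at least $1/2$, we have $\|\nabla f(W_t)\|_*\ge c\alpha\sqrt r$ for all $t\ge0$.*

*Proof for long memory, $\mu\ge\mu_0$.* We choose constants $B$, $x$ and $c_2$ in this order.

**1. The instance.** Let $n=\lfloor N/4\rfloor$ and $\varsigma=Q\alpha/(\delta\sqrt\mu)$, so that $\varsigma\le c_2Q\sqrt{\mu/N}$. Define
$$f_j(W)=\phi(\alpha\langle A,W\rangle)+\tfrac14\sin\big(4\varsigma\langle Y,W\rangle+j\pi/2\big)\mathbf 1\{j\le4n\}.$$
The sinusoids sum to zero, so $f(W)=\phi(\alpha\langle A,W\rangle)$. The smoothness constant is at most $2\alpha^2\|A\|_*^2+12\varsigma^2$, which is at most one for small $c_2$. The gap is at most $3/4$, and $\sigma^2\le\varsigma^2\le1$.

Consider the run with the same permutations and with $\phi$ replaced by the identity. We show that, with probability at least $1/2$, it satisfies $\alpha\langle A,W_t\rangle\ge-1/4$ for all $t$. On this event the two runs coincide. The gradient is then always $\alpha A$, whose nuclear norm is at least $c\alpha\sqrt r$ by (5).

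Write $h_j(W)=\cos(4\varsigma\langle Y,W\rangle+j\pi/2)\mathbf 1\{j\le4n\}$. In the modified run,
$$\frac\delta\alpha M_t=(1-\beta^t)A+Z_tY,\qquad Z_t=\frac Q{\sqrt\mu}\sum_{s=1}^t\beta^{t-s}h_{j_s}(W_{s-1}).$$

**2. Freeze over blocks.** For $B\ge1$, split time into blocks of $\ell=N\lceil B/(\delta\mu)\rceil$ steps. Each block consists of whole epochs, and $B\le\delta\ell\le2BN/\mu$. For $t$ in the block following time $t_0$, write
$$Z_t=\beta^{t-t_0}Z_{t_0}+\widehat Z_t+e_t,\qquad\widehat Z_t=\frac Q{\sqrt\mu}\sum_{s=t_0+1}^t\beta^{t-s}h_{j_s}(W_{t_0}).$$
Lemma 4 applies to $\widehat Z_t$ conditionally on the history at $t_0$. The iterate moves by at most $\Lambda\eta\ell$ within a block, so
$$|e_t|\le\frac Q{\delta\sqrt\mu}\,4\varsigma\Lambda\eta\ell\le4\Lambda\varsigma^2\delta\ell\le8\Lambda BQ^2c_2^2=:\zeta .$$
We require $\zeta\le1$. Since $\|A+\widehat Z_tY\|_F\ge1$, Lemma 1 gives
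$$|\langle A,F(M_t)\rangle-\chi(\widehat Z_t)|\le C_1\big(\beta^{t-t_0}(1+|Z_{t_0}|)+\zeta\big),$$
where $C_1$ depends on neither $B$ nor $c_2$.

Let $D_b$ be the average of $\langle A,F(M_t)\rangle$ over block $b$, and let $z_b=|Z_{b\ell}|$. Write $\mathbb E_b$ for expectation given the history before block $b$. Using Lemma 4 and $\beta^\ell\le1/2$,
$$\mathbb E_bD_b\le-\frac1{2Q}+\frac{C_1}B(1+z_{b-1})+C_1\zeta,\qquad\mathbb E_bz_b\le\frac{z_{b-1}}2+2Q .$$

**3. Control the whole run.** Set $U_b=\sum_{i\le b}D_i+2C_1z_b/B$, so that $U_0=0$. The terms in $z_{b-1}$ cancel, leaving
$$\mathbb E_bU_b-U_{b-1}\le-\frac1{2Q}+\frac{C_1(1+4Q)}B+C_1\zeta\le-\frac1{4Q}$$
for large $B$ and all sufficiently small $c_2$.

The increment $U_b-U_{b-1}$ differs from the predictable quantity $2C_1(\beta^\ell-1)z_{b-1}/B$ by at most $C(1+|\widehat Z_{b\ell}|)$. Its conditional variance is therefore at most $CQ^2$. The martingale part $\mathcal M_b$ of $U_b$ thus satisfies $\mathbb E\mathcal M_b^2\le CQ^2b$ and
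$$\sum_{i\le b}D_i\le U_b\le\mathcal M_b-b/(4Q).$$
Kolmogorov's maximal inequality on the ranges $2^k\le b<2^{k+1}$ gives
$$\mathbb P\Big(\sup_b\sum_{i\le b}D_i>x\Big)\le\sum_{k\ge0}\frac{CQ^22^{k+1}}{(x+2^k/(4Q))^2}.$$
By dominated convergence, this is at most $1/2$ for a large constant $x$.

Outside this event, $\alpha\langle A,W_t\rangle\ge-\alpha\eta\ell(x+C)$ for every $t$, where $C$ accounts for an incomplete block. Finally,
$$\alpha\eta\ell\le\alpha^2\delta\ell\le2Bc_2^2\delta^2\mu\le2Bc_2^2 .$$
For small $c_2$ we obtain $\alpha\langle A,W_t\rangle\ge-1/4$, as required.

*Proof for short memory, $\mu<\mu_0$.* Choose an integer $l$ so large that $\varrho=1/(8l)$ satisfies $e^{-l/\mu_0}\le\varrho/32$. Take $N_0\ge\max\{\mu_0,1/\varrho\}$. Then $1/\delta<\mu_0\le N$. Let $n=\lfloor\varrho N\rfloor$, $\bar\varrho=n/N\in[\varrho/2,\varrho]$ and $o_j=\mathbf 1\{j\le n\}$. Define
$$f_j(W)=\tfrac12\big(\alpha\langle E,W\rangle-o_j\big)^2 .$$
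The smoothness constant is $\alpha^2r\le1$, the gap is $\bar\varrho/2$, and $\sigma^2\le\alpha^2$.

Put $z_t=\alpha\langle E,W_t\rangle$, with $z_t=0$ for $t<0$. Then $\delta M_t=\alpha u_tE$, where
$$u_t=\delta\sum_{a\ge0}\beta^az_{t-1-a}-\delta\sum_{s=1}^t\beta^{t-s}o_{j_s},\qquad z_t=z_{t-1}-h\,\mathrm{sign}(u_t),$$
and $h=\alpha\eta\langle E,F(E)\rangle\in(0,\Lambda c_2^2/N]$. Take $c_2$ so small that $hN\le\varrho/32\le\bar\varrho/16$. The first sum in $u_t$ is at least $z_{t-1}-h/\delta\ge z_{t-1}-hN$.

Suppose an epoch starts with $z\ge\bar\varrho/4$. Throughout it, the first sum is at least $\bar\varrho/4-2hN\ge\varrho/16$. The second sum is at most $\beta^l\le\varrho/32$ unless one of the latest $l$ indices has $o_j=1$. This exception affects at most $(n+1)l\le N/4$ steps of the epoch. Hence $z$ decreases over the epoch.

By induction, $z\le\bar\varrho/4+hN$ at all epoch starts, and so $z_t\le\bar\varrho/2$ for all $t$. Therefore $\|\nabla f(W_t)\|_*=\alpha\sqrt r\,|z_t-\bar\varrho|\ge\alpha\sqrt r\varrho/4$ on every sample path. □

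## E PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Let $\alpha$ be as in Proposition 4. If $\eta\le\alpha\delta$, that proposition gives the lower bound $c\alpha\sqrt r$. If $\eta>\alpha\delta$, Proposition 3 gives it, because $\alpha\sqrt r\le1$. Together with Propositions 2 and 3, we thus have an instance attaining $c\min\{1,\sqrt r\,a\}$ for each
$$a\in\big\{1/(\eta T),\ \eta/\delta,\ \min\{\lambda,1\}/\sqrt N\big\}.$$
Choose the instance with the largest $a$, which is at least a third of the sum. □

For a list of $N\ge N_0$ components replicated $k$ times, compute $\lambda,\mu,\alpha,\varsigma$ and $\ell$ from the length $kN$, and assign the phases or the labels $o_j$ on the original list. The proofs use only the proportions of these types, which replication preserves. So Theorem 1 holds with $kN$ in place of $N$, and Theorem 2 applies directly to the longer list.

*Proof of Corollary 1.* Let $\lambda_*=\min\{1,(N/K)^{1/3}\}$. If $\lambda\le\lambda_*$, then
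$$\frac1{\eta T}+\frac\eta\delta\ge\frac2{\sqrt{\lambda K}}\ge\frac{\lambda_*}{\sqrt N}.$$
If $\lambda>\lambda_*$, the noise term in (2) is at least $\lambda_*/\sqrt N$. Hence every pair $(\eta,\beta)$ has an instance with
$$\mathcal G_T\ge\frac c2\min\big\{1,\ \sqrt{r/N},\ \sqrt r\,N^{-1/6}K^{-1/3}\big\}.$$
Take $c_0<\min\{1,c/2\}$. Then $\mathcal G_T\le\epsilon$ forces $K\ge(c/2)^3r^{3/2}N^{-1/2}\epsilon^{-3}$.

Conversely, take $K=\lceil C'r^{3/2}N^{-1/2}\epsilon^{-3}\rceil$ with a large constant $C'\ge1$. Then $K\ge N$, so the second term of (4) dominates and $\mathcal G_T\le\epsilon$. □

## F PROOFS OF THE UPPER BOUNDS

We follow Anonymous (2027) in freezing gradients at epoch starts and bounding their spread by the objective gap. The rank improvement comes from staying in Frobenius norm until the last step.

Let $\Delta(W)=f(W)-\frac1N\sum_jf_j^*$. We use three standard facts (Anonymous, 2027, Lemmas 2–4):
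$$f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\tfrac12\|W'-W\|_{\rm op}^2,\qquad\|\nabla f(W)\|_*^2\le2\Delta(W),\qquad\sigma^2(W)\le2\Delta(W).$$
For $t=kN+i$ with $1\le i\le N$, define
$$\bar g_t=\nabla f(W_{kN}),\qquad\Xi_t=\sum_{s=kN+1}^t\big(\nabla f_{j_s}(W_{kN})-\bar g_t\big),\qquad\Xi_0=0 .$$
Then $\Xi_t$ vanishes at epoch ends. Given the history at time $kN$, it has mean zero and second moment $\frac{i(N-i)}{N-1}\sigma^2(W_{kN})$ (Mishchenko et al., 2020, Lemma 1). Thus $\mathbb E\|\Xi_t\|_F^2\le N\bar\sigma^2$. All expectations are finite because there are finitely many sample paths.

**Lemma 5.** *Suppose $\lambda\le1$ and every step has operator norm at most $\Lambda'\eta$. Then $\delta M_t=\bar g_t+\delta\Xi_t+R_t$ for $t\le T$, with*
$$\mathbb E\|R_t\|_F\le2\beta^t+3\Lambda'\eta/\delta+2\lambda^{3/2}\bar\sigma/\sqrt N .$$

*Proof.* The gradient sampled at step $s$ equals $\bar g_s+\Xi_s-\Xi_{s-1}$ up to an error of norm at most $\Lambda'\eta N\le\Lambda'\eta/\delta$.

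Set $\bar g_s=\bar g_1$ for $s\le0$. Then
$$\delta\sum_{s=1}^t\beta^{t-s}\bar g_s=\delta\sum_{a\ge0}\beta^a\bar g_{t-a}-\beta^t\bar g_1 .$$
Since $\|\bar g_{t-a}-\bar g_t\|_F\le\Lambda'\eta(a+N)$, this is within $2\Lambda'\eta/\delta+2\beta^t$ of $\bar g_t$.

Summation by parts gives
$$\delta\sum_{s=1}^t\beta^{t-s}(\Xi_s-\Xi_{s-1})=\delta\Xi_t-\delta^2\sum_{s<t}\beta^{t-1-s}\Xi_s .$$
The contributions of different epochs to the last sum are martingale differences. Each has $L^2$ norm at most $N^{3/2}\bar\sigma$ times its largest weight. Since $1-\beta^{2N}\ge\lambda/2$, the last term has second moment at most
$$\delta^4N^3\bar\sigma^2\Big(1+\frac1{1-\beta^{2N}}\Big)\le\frac{3\lambda^3\bar\sigma^2}N .$$
Adding the three errors proves the lemma. □

*Proof of Theorem 2.* Let $g=\nabla f(W_{t-1})$. Lemmas 1 and 5 give
$$\langle g,F(M_t)\rangle\ge\kappa\|g\|_F-2\Lambda\|g-\delta M_t\|_F,\qquad\mathbb E\|g-\delta M_t\|_F\le C\Big(\beta^t+\frac\eta\delta+\frac{\lambda\bar\sigma}{\sqrt N}\Big).$$
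Also $\eta\sum_{t=1}^T\beta^t\le\eta\sqrt{T/\delta}\le1+T\eta^2/\delta$. Summing the descent inequality yields, for every $k\le K$,
$$\mathbb E\Delta(W_{kN})+\kappa\eta\sum_{t<kN}\mathbb E\|\nabla f(W_t)\|_F\le C\Big(1+\frac{T\eta^2}\delta+\frac{\eta T\lambda\bar\sigma}{\sqrt N}\Big). \tag{9}$$
Taking $k=K$ and using $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$ proves (3).

For the stated parameters, $T\eta^2/\delta=1$, $\eta T=\sqrt{\lambda K}$ and $\eta T\lambda/\sqrt N\le1$. Then (9) and $\sigma^2\le2\Delta$ give $\bar\sigma^2\le C(1+\bar\sigma)$, so $\bar\sigma\le C$. Hence $\mathcal G_T\le C\sqrt r/\sqrt{\lambda K}$, which implies (4). □

*Proof of Proposition 1.* Let $\|\cdot\|$ be the nuclear or Frobenius norm, chosen so that $O(M)$ is a subgradient of it at $M$. Apply Lemma 5 with $\Lambda'=2$. The subgradient inequality at $\delta M_t$ gives
$$\langle\bar g_t,F(M_t)\rangle\ge\|\bar g_t+\delta\Xi_t\|-\|\delta\Xi_t\|-2\|R_t\|-\frac{\|\bar g_t\|}{2N}.$$
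Condition on the start of an epoch, and write $\bar g$ for its gradient. The complement of a uniform $i$-subset is a uniform $(N-i)$-subset. So $\Xi$ at position $i$ has the same law as $-\Xi$ at position $N-i$. (Nguyen et al., 2026, use a related reversal symmetry for SGD.)

Since $\|\bar g+X\|+\|\bar g-X\|\ge2\|X\|$, the first two terms have nonnegative expected sum over positions $1,\dots,N-1$. At position $N$ they equal $\|\bar g\|$. Applying the descent inequality to whole epochs and summing as in (9) gives
$$\mathbb E\Delta(W_{kN})+\frac\eta2\sum_{l<k}\mathbb E\|\nabla f(W_{lN})\|\le C_r\Big(1+\frac{T\eta^2}\delta+\frac{\eta T\lambda^{3/2}\bar\sigma}{\sqrt N}\Big)=C_r(2+\bar\sigma),$$
where $C_r$ depends only on $r$. As before, $\bar\sigma\le C_r$. The average nuclear gradient norm at epoch starts is therefore at most $C_r/(\eta K)=C_rN/\sqrt{\lambda K}$. Within an epoch, the gradient changes by at most $2\eta N\le2/\sqrt{\lambda K}$. Since $(\lambda K)^{-1/2}=N^{-1/8}K^{-3/8}$, the claim follows. □

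## G LIMITATIONS

The lower bound concerns method (1) in exact arithmetic, and the hard instance depends on $\eta$ and $\beta$. It does not cover parameter schedules, Nesterov momentum, weight decay, a tuned floor in the normalization, or a depth that grows with $r$ or $K$.

The constants and $N_0$ depend on $\psi$ and have not been optimized. They can be very unfavorable, because Lemma 2(b) relies on a logarithmic divergence. We make no claim about the size of the effect in training.

For $K<N$ the optimized upper and lower bounds do not match. Proposition 1 serves only as a comparison, and we do not claim that it is sharp.
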